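\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\tCov}{\widetilde{\mathrm{Cov}}}
\newcommand{\dto}{\overset{d}{\rightarrow}}
\newcommand{\pto}{\overset{p}{\rightarrow}}

\title{Asymptotic Normality under Downsampling for Generalized Linear Models:
A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Downsampling the majority class is a standard way to fit a classifier to
rare-event data. The main theorem of Chen, Blanchet, Dembczynski, Nern and
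Flores (AISTATS 2025) states that their pseudo maximum likelihood estimator for
a downsampled generalized linear model is asymptotically normal about the true
parameter. We show that the theorem is false as printed, already for logistic
regression, and we give a short proof of a corrected limit theorem. The proof
expresses the criterion through two random measures and uses a single central
limit theorem for bounded summands. It also yields necessary and sufficient
conditions for the printed conclusion. For the exact maximum likelihood
estimator, the same argument proves that conclusion over the whole stated range
of downsampling rates, with one constant changed.
\end{abstract}

\section{Introduction}

In click prediction, fraud screening and the study of rare diseases, almost
every label is negative. It is then economical to keep all positive examples
and only a fraction $\alpha$ of the negative ones, and one would like to know
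how much accuracy is lost. Chen et al.\ \cite{chen} study this question for the
generalized linear model (GLM)
$\mathbb{P}(Y=1\mid X)=\bar F(\tau_n+\theta_*^TX)$ with $\tau_n\to\infty$. They
introduce a \emph{pseudo maximum likelihood estimator} (pseudo MLE)
$\hat\theta$. Put
\[
q=\bar F(\tau_n),\qquad a_n=\sqrt{nq},\qquad \kappa_n=(1-\alpha)^2q/\alpha,
\]
and let $h$ be the limit of $\bar F(\tau_n+\cdot)/q$. Under regularity
conditions, their Theorem~1 asserts that if $a_n\to\infty$ and $\kappa_n\to c$,
then
\begin{equation}\label{claim}
a_n(\hat\theta-\theta_*)\dto\Nor(0,V^{-1}),\qquad V=A-c\,bb^T,\tag{$\star$}
\end{equation}
provided $V$ is positive definite. Here
\begin{equation}\label{Ab}
A=\E\left[\frac{h'(\theta_*^TX)^2}{h(\theta_*^TX)}XX^T\right],\qquad
b=\E\left[h'(\theta_*^TX)X\right].
\end{equation}
This assertion cannot be proved in full, because it has counterexamples. We
therefore give a simple argument that finds the correct limit and proves
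\eqref{claim} in the cases where it is true.

\paragraph{Contributions and Overview of Results.} We obtain:
\begin{enumerate}
\item[1)] A short proof of asymptotic normality of the pseudo MLE, with the
correct centering and covariance (Theorem~\ref{thm:main}).
\item[2)] Necessary and sufficient conditions for \eqref{claim}
(Theorem~\ref{thm:range}), and counterexamples that meet every hypothesis of
\cite[Theorem~1]{chen} (Proposition~\ref{prop:counter}).
\item[3)] A version of \eqref{claim} for the exact MLE that holds for all
$c\in[0,\infty)$ (Theorem~\ref{thm:exact}).
\end{enumerate}

The simplification comes from dividing the criterion by $nq$ and passing to the
limit before differentiating twice. The rescaled criterion is a smooth function
of integrals against two random measures, one carried by the positive examples
and one by the retained examples. Once these measures converge, the criterion
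and its first two derivatives converge uniformly. This one step gives
consistency and controls the Taylor remainder. The finite-sample Hessian is
never computed. We need no third derivatives, no truncation estimate for the
Lindeberg condition, no differentiability in quadratic mean and no convexity
lemma.

The same representation shows that the population score at $\theta_*$ equals
$-\kappa_n\beta_n$ for an explicit vector $\beta_n$. When $c=0$, \eqref{claim}
holds if and only if $a_n\kappa_n\beta_n\to0$. When $c>0$, the estimator is
inconsistent unless $\beta_n\to0$.

\paragraph{Related Work.} The model and both estimators treated here are those
of \cite{chen}; we cite statements from its arXiv version. We know of no other
proof or correction of its main theorem. The closest earlier work is Wang
\cite{wang}, who proved asymptotic normality at the rate $a_n$ for downsampled
logistic regression, for an inverse-weighted and an intercept-corrected
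estimator. Wang, Zhang and Wang \cite{wzw} treat nonlinear log odds and
nonuniform sampling. Those papers concern other estimators and allow unbounded
covariates and an unknown intercept, so their results are neither contained in
ours nor affected by our counterexamples. The proofs in \cite{wang,chen} combine
a local quadratic expansion, the Lindeberg--Feller theorem and a lemma of Hjort
and Pollard \cite{hp}. We take from them the normalization $a_n$ and the use of
a triangular array.

For $c=0$, our limit criterion is the expected log-likelihood of a Poisson
process. This limit of imbalanced binary regression is due to Warton and
Shepherd \cite{ws} for the logit link and to Sei \cite{sei} for general links;
see also Owen \cite{owen}. Linearizing a score about the maximizer of a
population criterion, with a sandwich covariance as the result, is the
classical method of Huber \cite{huber} and White \cite{white}; see
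\cite[Chapter~5]{vdv}.

\paragraph{Notation.} We write $\bar F=1-F$, $v^{\otimes2}=vv^T$ and
$\nu f=\int f\,d\nu$, so that $\nu1$ is the mass of $\nu$. A dot is a gradient
in $\theta$, and a subscript $*$ means evaluation at $\theta_*$. Functions of
$x$ inside $\E$ are evaluated at $X$. Convergence in $C^2(\Theta)$ is uniform
convergence on $\Theta$ of a function, its gradient and its Hessian. The symbols
$\succ$ and $\succeq$ refer to the positive definite order.

\section{Problem Setup}

For each $n$, the pairs $(X_i,Y_i)\in\R^d\times\{0,1\}$, $i\le n$, are i.i.d.\
with $\mathbb{P}(Y_i=1\mid X_i)=\bar F(\tau_n+\theta_*^TX_i)$. The c.d.f.\ $F$
is strictly increasing and twice continuously differentiable, the sequence
$\tau_n\to\infty$ is known, and the law of $X$ is fixed and carried by a
compact set $\mathcal X$. The rate $\alpha\in(0,1]$ may depend on $n$. As in the
proofs of \cite{chen}, example $i$ is retained when
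\[
D_i=Y_i+(1-Y_i)\mathbf 1(U_i\le\alpha)
\]
equals one, where the $U_i$ are i.i.d.\ uniform on $[0,1]$ and independent of
the data. Let $N=\sum_iD_i$, and define
\[
h_n(z)=\frac{\bar F(\tau_n+z)}{q},\qquad
\lambda_{n,\theta}(x)=h_n(\theta^Tx),\qquad
c_n=\frac{(1-\alpha)q}{\alpha},\qquad w_n=1+c_n\lambda_{n,*}.
\]
Then $\mathbb{P}(Y=1\mid X)=q\lambda_{n,*}(X)$ and
$\mathbb{P}(D=1\mid X)=\alpha w_n(X)$.

\section{The Pseudo Maximum Likelihood Estimator}

The pseudo MLE $\hat\theta$ is a measurable maximizer of
\begin{equation}\label{L}
\begin{split}
L_n(\theta)={}&\sum_{i=1}^nD_i\Big[Y_i\log\bar F(\tau_n+\theta^TX_i)
+(1-Y_i)\log\{\alpha F(\tau_n+\theta^TX_i)\}\Big]\\
&-N\log\Big\{\frac1N\sum_{i=1}^nD_i\big[1-(1-\alpha)F(\tau_n+\theta^TX_i)\big]\Big\}.
\end{split}
\end{equation}
It is defined arbitrarily on the event $N=0$, whose probability will tend to
zero. The proof in \cite{chen} maximizes over an unspecified neighborhood
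$\Theta$ of $\theta_*$. We take $\Theta$ to be any compact neighborhood. Our
negative results do not depend on this reading, since a consistent maximizer
over a larger set also maximizes over a compact ball with probability tending
to one.

We use the two random measures
\[
\hat Pf=\frac1{nq}\sum_{i=1}^nY_if(X_i),\qquad
\hat Qf=\frac1{n\alpha}\sum_{i=1}^nD_if(X_i),
\]
whose means are $P_nf=\E[\lambda_{n,*}f]$ and $Q_nf=\E[w_nf]$. Let
$\psi(t,u)=\int_0^u(1+tv)^{-1}dv$. This function is smooth on $\{1+tu>0\}$, and
it satisfies $t\psi(t,u)=\log(1+tu)$ and $\psi(0,u)=u$.

\begin{proposition}[Rescaled Criterion]\label{prop:crit}
Write $\lambda=\lambda_{n,\theta}$ and $\hat s=\hat Q\lambda/\hat Q1$. Up to a
term free of $\theta$, $L_n(\theta)/(nq)$ equals
\begin{equation}\label{Mhat}
\hat M(\theta)=\hat P\log\frac{\lambda}{1-q\lambda}
-\alpha\,\hat Q\psi(-q,\lambda)-(1-\alpha)(\hat Q1)\,\psi(c_n,\hat s),
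\end{equation}
and
\begin{equation}\label{score}
\nabla\hat M(\theta)=\hat P\frac{\dot\lambda}{\lambda(1-q\lambda)}
-\alpha\,\hat Q\frac{\dot\lambda}{1-q\lambda}
-(1-\alpha)\frac{\hat Q\dot\lambda}{1+c_n\hat s}.
\end{equation}
\end{proposition}

Let $M_n$ be the nonrandom function obtained from $\hat M$ by replacing
$(\hat P,\hat Q)$ with $(P_n,Q_n)$. The natural center for $\hat\theta$ is a
maximizer $\theta_n$ of $M_n$ over $\Theta$. The next identity shows that this
center can differ from $\theta_*$.

\begin{proposition}[Population Score at the True Parameter]\label{prop:bias}
Let $\tCov$ denote covariance under $Q_n/Q_n1$, the law of a retained
covariate. Then
\[
\nabla M_n(\theta_*)=-\kappa_n\beta_n,\qquad\text{where}\quad
\beta_n=\frac{(\E w_n)^2}{\E w_n^2}\,
\tCov\Big(\lambda_{n,*},\frac{\dot\lambda_{n,*}}{w_n}\Big).
\]
\end{proposition}

Both propositions are exact for every $n$. They are proved in
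Appendix~\ref{app:est}.

\section{Asymptotic Normality}

The following assumptions are implied by those of \cite[Theorem~1]{chen}.

\begin{assumption}\label{ass:h}
The functions $h_n,h_n',h_n''$ converge uniformly on compact sets to $h,h',h''$,
where $h>0$. The matrix $A$ in \eqref{Ab} is positive definite.
\end{assumption}

\begin{assumption}\label{ass:rate}
We have $a_n\to\infty$ and $\kappa_n\to c\in[0,\infty)$.
\end{assumption}

Since $q/\alpha-c_n=q$ and $c_n-\kappa_n=(1-\alpha)q$, Assumption~\ref{ass:rate}
gives
\begin{equation}\label{rates}
q/\alpha\to c,\qquad c_n\to c,\qquad\text{and}\qquad\alpha\to0\ \text{ if }c>0.
\end{equation}
We drop the index $n$ to denote limits. Thus $\lambda_\theta(x)=h(\theta^Tx)$,
$w=1+c\lambda_*$, $Pf=\E[\lambda_*f]$, $Qf=\E[wf]$ and $\beta=\lim\beta_n$. With
$s_\theta=Q\lambda_\theta/Q1$, define
\begin{gather*}
M(\theta)=P\log\lambda_\theta-(Q1)\,\psi(c,s_\theta),\qquad
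H_\theta=-\nabla^2M(\theta),\\
f_\theta=\frac{\dot\lambda_\theta}{\lambda_\theta},\qquad
g_\theta=\frac{\dot\lambda_\theta}{1+cs_\theta}
-\frac{c\,(\lambda_\theta-s_\theta)\,Q\dot\lambda_\theta}{(1+cs_\theta)^2\,Q1},\qquad
\Sigma_\theta=\E\big[\lambda_*(f_\theta-cg_\theta)^{\otimes2}+c\,g_\theta^{\otimes2}\big].
\end{gather*}
Call $\theta_0$ a \emph{regular maximizer} of a function if it is the only
maximizer over $\Theta$, lies in the interior of $\Theta$, and has a negative
definite Hessian.

\begin{theorem}[Asymptotic Normality of the Pseudo MLE]\label{thm:main}
Let Assumptions~\ref{ass:h} and~\ref{ass:rate} hold.
\begin{enumerate}
\item[(i)] If $M$ has a regular maximizer $\theta_0$, then
$\theta_n\to\theta_0$ and
\[
a_n(\hat\theta-\theta_n)\dto
\Nor\big(0,H_{\theta_0}^{-1}\Sigma_{\theta_0}H_{\theta_0}^{-1}\big).
\]
\item[(ii)] If $c=0$, then $\theta_*$ is a regular maximizer of $M$ and
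$H_*=\Sigma_*=A$. Moreover,
\[
a_n(\hat\theta-\theta_n)\dto\Nor(0,A^{-1}),\qquad
\theta_n-\theta_*=-\big(A^{-1}+o(1)\big)\kappa_n\beta_n.
\]
\end{enumerate}
\end{theorem}

Section~\ref{sec:logit} verifies the hypothesis of (i) for logistic regression.
The next theorem does not assume it.

\begin{theorem}[Range of Validity of \eqref{claim}]\label{thm:range}
Let Assumptions~\ref{ass:h} and~\ref{ass:rate} hold, and let $V\succ0$.
\begin{enumerate}
\item[(i)] If $c=0$, then for every compact neighborhood $\Theta$,
\eqref{claim} holds if and only if $a_n\kappa_n\beta_n\to0$.
\item[(ii)] For any $c$, \eqref{claim} holds for some neighborhood $\Theta$ if
and only if
\begin{equation}\label{iff}
a_n\kappa_n\beta_n\to0,\qquad H_*\succ0,\qquad\Sigma_*=H_*V^{-1}H_*.
\end{equation}
\item[(iii)] If $c\beta\ne0$, then some fixed ball about $\theta_*$ contains no
stationary point of $L_n$, with probability tending to one. In particular,
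$\hat\theta$ is inconsistent.
\end{enumerate}
\end{theorem}

\begin{remark}
By (i), the pseudo MLE has the same limit law as the full-sample MLE whenever
$a_n\kappa_n\to0$, for instance when $\alpha\gg\sqrt{nq^3}$. The weaker
condition $\alpha\gg q$ is not sufficient.
\end{remark}

\begin{remark}
The proof in \cite{chen} shows that the mean of one summand of the score tends
to zero, and infers the same for the normalized score. The latter mean is
$n/a_n$ times the former, so the inference fails; the omitted centering is
$-a_n\kappa_n\beta_n$. That proof also replaces the retention probability
$\alpha w_n$ by $\alpha$, and neglects the fluctuations of the average inside
the logarithm in \eqref{L}. Both steps affect the limit when $c>0$.
\end{remark}

\paragraph{The Exact Maximum Likelihood Estimator.} The pseudo MLE was designed
to approximate the estimator $\check\theta$ of \cite[Proposition~2]{chen}, which
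requires the law of $X$. That estimator maximizes \eqref{L} with the average in
the last logarithm replaced by $\E[1-(1-\alpha)F(\tau_n+\theta^TX)]$. It obeys a
limit theorem of the form \eqref{claim} with no further hypothesis.

\begin{theorem}[Asymptotic Normality of the Exact MLE]\label{thm:exact}
Let Assumptions~\ref{ass:h} and~\ref{ass:rate} hold, and put $m=\E\lambda_*$.
Then
\[
\check V:=A-\frac{c}{1+cm}\,bb^T\succ0\qquad\text{and}\qquad
a_n(\check\theta-\theta_*)\dto\Nor(0,\check V^{-1}).
\]
\end{theorem}

\paragraph{Scaled Models.} Theorem~2 of \cite{chen} replaces
$\tau_n+\theta^Tx$ by $\tau_n+r(\tau_n)\theta^Tx$, in order to include Gaussian
and Pareto tails. For that model, set $h_n(z)=\bar F(\tau_n+r(\tau_n)z)/q$. Our
proofs use only that $h_n$ is monotone and converges in $C^2$ to a positive
limit on an interval containing
$\{\theta^Tx:\theta\in\Theta,\ x\in\mathcal X\}$. So
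Theorems~\ref{thm:main}--\ref{thm:exact} hold unchanged. The normalization
remains $a_n$, without the additional factor $r(\tau_n)$ printed in \cite{chen}.

\section{Application to Logistic Regression}\label{sec:logit}

Let $F(z)=e^z/(1+e^z)$ and $\E[XX^T]\succ0$. Then
$h_n(z)=(1+e^{-\tau_n})/(e^z+e^{-\tau_n})$ converges to $h(z)=e^{-z}$, locally
uniformly with all derivatives, and Assumption~\ref{ass:h} holds.

\begin{proposition}[Regularity for Logistic Regression]\label{prop:logit}
Under Assumption~\ref{ass:rate}, $M$ has a unique maximizer $\theta_0$ over
$\R^d$, and $H_{\theta_0}\succ0$. Hence Theorem~\ref{thm:main}(i) applies for
every $c$, whenever $\theta_0$ is interior to $\Theta$. If $c=0$, then
Theorems~\ref{thm:main}(ii) and~\ref{thm:range}(i) also hold when $\hat\theta$
maximizes $L_n$ over all of $\R^d$.
\end{proposition}

\begin{proposition}[Counterexamples]\label{prop:counter}
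Let $d=1$ and $\tau_n=\frac14\log n$. Each of the following logistic models
satisfies all hypotheses of \cite[Theorem~1]{chen} and violates \eqref{claim}.
\begin{enumerate}
\item[(a)] If $X\sim\mathrm{Unif}[0,1]$, $\theta_*=1/2$ and $\alpha=q$, then
$c=1$ and $\hat\theta$ is inconsistent.
\item[(b)] If $X\sim\mathrm{Unif}[0,1]$, $\theta_*=1/2$ and $\alpha=1/2$, then
$c=0$ and $a_n(\hat\theta-\theta_*)\pto-\infty$.
\item[(c)] If $X\sim\mathrm{Unif}[-1,1]$, $\theta_*=0$ and $\alpha=q$, then
$c=1$ and $a_n(\hat\theta-\theta_*)\dto\Nor(0,3/2)$, whereas $V^{-1}=3$.
\end{enumerate}
\end{proposition}

Examples (a) and (b) use the covariate law and the parameter of the simulations
in \cite{chen}. Example (c) shows that recentering alone does not repair
\eqref{claim}.

\section{Discussion}

The pseudo MLE is efficient when $a_n\kappa_n\to0$, but it can be inconsistent
when the two classes are retained in comparable numbers. The optimal rate in
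\cite[Theorem~3]{chen} is derived from $V$ and is proportional to $q$, so its
justification needs to be revisited. For logistic regression in that regime, the
estimators of \cite{wang,wzw} remain consistent. Our results are asymptotic and
do not contradict the finite-sample comparisons in \cite{chen}, where, for
example, $n=10^5$ and $\tau_n=10$ give only $a_n^2\approx4.5$.

\appendix
\bigskip
\begin{center}{\bf\Large Supplementary Material}\end{center}

\section{Proofs for the Estimator}\label{app:est}

\begin{proof}[Proof of Proposition~\ref{prop:crit}]
In \eqref{L}, substitute $\bar F=q\lambda$, $F=1-q\lambda$ and
$1-(1-\alpha)F=\alpha(1+c_n\lambda)$, and use $D_iY_i=Y_i$ and
$N=n\alpha\hat Q1$. Up to a term free of $\theta$, this gives
\[
\frac{L_n(\theta)}{nq}=\hat P\log\frac{\lambda}{1-q\lambda}
+\frac\alpha q\,\hat Q\log(1-q\lambda)-\frac\alpha q\,(\hat Q1)\log(1+c_n\hat s).
\]
This is \eqref{Mhat}, because $\alpha c_n/q=1-\alpha$. Differentiation gives
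\eqref{score}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
Write $\lambda=\lambda_{n,*}$, and let $\tilde\E$ be expectation under
$Q_n/Q_n1$. Since $1-\alpha w_n=(1-\alpha)(1-q\lambda)$, the first two terms of
\eqref{score} at $\theta_*$ have total mean
\begin{equation}\label{mean}
\E\Big[\frac{(1-\alpha w_n)\dot\lambda}{1-q\lambda}\Big]=(1-\alpha)\E\dot\lambda.
\end{equation}
Now $\E\dot\lambda=(Q_n1)\tilde\E[\dot\lambda/w_n]$ and
$1+c_n\tilde\E\lambda=\tilde\E w_n$. Therefore
\[
\nabla M_n(\theta_*)
=(1-\alpha)(Q_n1)\Big\{\tilde\E\frac{\dot\lambda}{w_n}
-\frac{\tilde\E\dot\lambda}{\tilde\E w_n}\Big\}
=-(1-\alpha)\frac{Q_n1}{\tilde\E w_n}\,\tCov\Big(w_n,\frac{\dot\lambda}{w_n}\Big).
\]
The result follows from $w_n=1+c_n\lambda$, $(1-\alpha)c_n=\kappa_n$ and
$Q_n1/\tilde\E w_n=(\E w_n)^2/\E w_n^2$.
\end{proof}

\section{Proofs for Asymptotic Analysis}

Apart from Slutsky's theorem, the only probabilistic input is
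Lemma~\ref{lem}, a central limit theorem and a uniform law of large numbers for
$(\hat P,\hat Q)$. It is proved in Appendix~\ref{app:lem}.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\emph{Step 1: the criterion.} The integrands in \eqref{Mhat} and their first two
$\theta$-derivatives converge uniformly on $\Theta\times\mathcal X$, and
$\hat Q1\pto Q1\ge1$. By Lemma~\ref{lem}(b) and the chain rule, $\hat M$ differs
by $o_p(1)$ in $C^2(\Theta)$ from
\[
P\log\lambda_\theta-\alpha\,Q\lambda_\theta-(1-\alpha)(Q1)\,\psi(c,s_\theta).
\]
If $c=0$, this function is $M$. If $c>0$, it tends to $M$ because $\alpha\to0$.
The same reasoning applies to $M_n$, so
\begin{equation}\label{C2}
\hat M\pto M\quad\text{and}\quad M_n\to M\qquad\text{in }C^2(\Theta).
\end{equation}

\emph{Step 2: the score.} Let $\vartheta_n\to\vartheta$ be a nonrandom sequence
in $\Theta$. We claim that
\begin{equation}\label{clt}
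a_n\nabla(\hat M-M_n)(\vartheta_n)
=a_n(\hat P-P_n)f_\vartheta-a_n(\hat Q-Q_n)g_\vartheta+o_p(1)
\dto\Nor(0,\Sigma_\vartheta).
\end{equation}
By Lemma~\ref{lem}(a), each integral in \eqref{score} deviates from its mean by
$O_p(a_n^{-1})$. Replacing its integrand by the uniform limit changes this
deviation by $o_p(a_n^{-1})$. Thus the first term of \eqref{score} contributes
$a_n(\hat P-P_n)f_\vartheta$.

If $c=0$, the lemma shows that all deviations of $\hat Q$ are $o_p(a_n^{-1})$,
and the equality in \eqref{clt} follows. If $c>0$, then $\alpha\to0$, which
removes the second term of \eqref{score}. The ratio in the third term is
$u/(1+c_nv/z)$, evaluated at $(u,v,z)=\hat Q(\dot\lambda,\lambda,1)$. Its
differential at the limit point is
\[
\frac{du}{1+cs_\vartheta}
-\frac{c\,(dv-s_\vartheta\,dz)\,Q\dot\lambda_\vartheta}{(1+cs_\vartheta)^2\,Q1},
\]
so this term contributes $-a_n(\hat Q-Q_n)g_\vartheta$. In both cases the limit
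in \eqref{clt} is given by Lemma~\ref{lem}(a).

\emph{Step 3: linearization.} Suppose that $\hat\theta\pto\theta_0$, an interior
point of $\Theta$, and let $\vartheta_n\to\theta_0$. With probability tending to
one, $\nabla\hat M(\hat\theta)=0$. Integrating $\nabla^2\hat M$ along the
segment from $\hat\theta$ to $\vartheta_n$ and using \eqref{C2}, we get
\begin{equation}\label{lin}
\nabla\hat M(\vartheta_n)=\big(H_{\theta_0}+o_p(1)\big)(\hat\theta-\vartheta_n).
\end{equation}
Now let $\theta_0$ be a regular maximizer of $M$. Then
$0\le M(\theta_0)-M(\hat\theta)\le2\sup_\Theta|\hat M-M|\pto0$. Uniqueness and
compactness give $\hat\theta\pto\theta_0$. Likewise $\theta_n\to\theta_0$, so
$\nabla M_n(\theta_n)=0$ for large $n$. Taking $\vartheta_n=\theta_n$ in
\eqref{clt} and \eqref{lin} proves (i).

\emph{Step 4: the case $c=0$.} Here
$M(\theta)=\E[\lambda_*\log\lambda_\theta-\lambda_\theta]$, so
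$H_*=\E[\dot\lambda_*^{\otimes2}/\lambda_*]=A=\Sigma_*$. The integrand is
largest exactly when $\lambda_\theta=\lambda_*$. Hence $\theta_*$ maximizes $M$,
and any maximizer $\theta$ satisfies $h(\theta^TX)=h(\theta_*^TX)$ almost
surely. Being monotone, $h$ is then constant between these two arguments, so
$h'(\theta_*^TX)(\theta-\theta_*)^TX=0$ almost surely. Since $A\succ0$, this
forces $\theta=\theta_*$. Thus $\theta_*$ is regular and (i) applies. Finally,
the argument for \eqref{lin}, applied to $M_n$, gives
$\nabla M_n(\theta_*)=(A+o(1))(\theta_n-\theta_*)$.
Proposition~\ref{prop:bias} completes the proof of (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:range}}

\begin{proof}
Put $S_n=a_n\nabla\hat M(\theta_*)$. By Proposition~\ref{prop:bias}, \eqref{C2}
and \eqref{clt},
\begin{equation}\label{atstar}
\nabla M(\theta_*)=-c\beta,\qquad S_n+a_n\kappa_n\beta_n\dto\Nor(0,\Sigma_*).
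\end{equation}
If $c\beta\ne0$, then $\nabla M$ is bounded away from zero near $\theta_*$, and
\eqref{C2} gives (iii).

Suppose \eqref{iff} holds. Then $c\beta=0$, so $\theta_*$ is a regular maximizer
when $\Theta$ is a small ball about $\theta_*$. Step~3 gives
$\hat\theta\pto\theta_*$. Then \eqref{lin} with $\vartheta_n=\theta_*$ and
\eqref{atstar} give \eqref{claim}. If $c=0$, Step~4 shows that this works for
every compact neighborhood $\Theta$, and that the last two conditions in
\eqref{iff} always hold.

Conversely, suppose \eqref{claim} holds. Then $\hat\theta\pto\theta_*$, so
$\theta_*$ maximizes $M$ by \eqref{C2}, and $H_*\succeq0$. By \eqref{lin},
$S_n\dto\Nor(0,H_*V^{-1}H_*)$. Together with \eqref{atstar}, tightness shows
that $a_n\kappa_n\beta_n$ is bounded. Along any subsequence on which it
converges, compare the means and covariances of the two normal limits. This
gives $a_n\kappa_n\beta_n\to0$ and $\Sigma_*=H_*V^{-1}H_*$. If
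$v^T\Sigma_*v=0$, then $c\,v^Tg_*=0$ and $v^T(f_*-cg_*)=0$ almost surely, whence
$v^TAv=\E[\lambda_*(v^Tf_*)^2]=0$ and $v=0$. So $\Sigma_*$ is nonsingular, and
therefore $H_*\succ0$. This proves (i) and (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

\begin{proof}
The rescaled criterion is \eqref{Mhat} with $\E\lambda_{n,\theta}$ in place of
$\hat s$. As in Step~1, it converges in probability in $C^2(\Theta)$ to
\[
\check M(\theta)=P\log\lambda_\theta-(1+cm)\,\psi(c,\E\lambda_\theta).
\]
Differentiating twice gives $-\nabla^2\check M(\theta_*)=\check V$. By the
Cauchy--Schwarz inequality, $mA\succeq bb^T$, so
$\check V\succeq A/(1+cm)\succ0$.

If $c=0$, then $\check M=M$, and $\theta_*$ is a regular maximizer by Step~4. If
$c>0$, put $\rho=(1+cm)/(1+c\E\lambda_\theta)$. The inequality $\log u\le u-1$
gives
\[
c\{\check M(\theta)-\check M(\theta_*)\}
=c\,\E\Big[\lambda_*\log\frac{\rho\lambda_\theta}{\lambda_*}\Big]+\log\rho
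\le c(\rho\,\E\lambda_\theta-m)+\rho-1=0.
\]
Equality requires $\rho=1$ and $\lambda_\theta=\lambda_*$ almost surely, hence
$\theta=\theta_*$ as in Step~4. So $\theta_*$ is again regular.

The score at $\theta_*$ is \eqref{score} with its last ratio replaced by
$(\hat Q1/Q_n1)\E\dot\lambda_{n,*}$. By \eqref{mean}, it has mean exactly zero.
As in Step~2, $a_n$ times this score equals
$a_n(\hat P-P_n)f_*-a_n(\hat Q-Q_n)g+o_p(1)$, now with the constant function
$g=b/(1+cm)$. By Lemma~\ref{lem}(a), its limit is centered normal with
covariance
\[
\E\big[\lambda_*(f_*-cg)^{\otimes2}\big]+c\,g^{\otimes2}
=A-c(bg^T+gb^T)+c(1+cm)gg^T=\check V.
\]
Step~3, applied to this criterion with $\vartheta_n=\theta_*$, finishes the
proof.
\end{proof}

\subsection{Technical Lemma}\label{app:lem}

We use the following special case of the Lindeberg--Feller theorem
\cite[Proposition~2.27]{vdv}. If $\zeta_{n1},\dots,\zeta_{nn}$ are i.i.d.\
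centered random vectors with $\|\zeta_{ni}\|\le\epsilon_n\to0$ and
$n\,\mathrm{Cov}(\zeta_{n1})\to S$, then $\sum_i\zeta_{ni}\dto\Nor(0,S)$.

\begin{lemma}[Convergence of the Two Measures]\label{lem}
Let Assumptions~\ref{ass:h} and~\ref{ass:rate} hold, and let all functions below
be continuous.
\begin{enumerate}
\item[(a)] If the vector-valued functions $f_n,g_n$ converge to $f,g$ uniformly
on $\mathcal X$, then
\[
a_n(\hat P-P_n)f_n-a_n(\hat Q-Q_n)g_n\dto
\Nor\big(0,\ \E[\lambda_*(f-cg)^{\otimes2}+c\,g^{\otimes2}]\big).
\]
\item[(b)] If $f_n\to f$ uniformly on $\Theta\times\mathcal X$, then
$\sup_{\theta\in\Theta}|\hat Pf_n(\theta,\cdot)-Pf(\theta,\cdot)|\pto0$. The
same holds with $(\hat P,P)$ replaced by $(\hat Q,Q)$, $(P_n,P)$ or $(Q_n,Q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The left side equals $a_n^{-1}\sum_i(\xi_i-\E\xi_i)$, where
$\xi_i=Y_if_n(X_i)-(q/\alpha)D_ig_n(X_i)$. By \eqref{rates}, the $\xi_i$ are
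bounded uniformly in $n$, while $a_n\to\infty$. Also
$\E\xi_i=q(P_nf_n-Q_ng_n)=O(q)$. Separating positive examples from retained
negative ones,
\[
\frac{n}{a_n^2}\,\mathrm{Cov}(\xi_i)
=\E\Big[\lambda_{n,*}\Big(f_n-\frac q\alpha g_n\Big)^{\otimes2}
+\frac q\alpha(1-q\lambda_{n,*})\,g_n^{\otimes2}\Big]+O(q).
\]
This converges to the stated covariance, and the Lindeberg--Feller theorem
applies.

(b) For a fixed continuous $\varphi$, we have $P_n\varphi\to P\varphi$, and so
$\hat P\varphi\pto P\varphi$ by (a). By uniform continuity, the family
$\{f(\theta,\cdot):\theta\in\Theta\}$ has a finite $\epsilon$-net
$\varphi_1,\dots,\varphi_k$ in the supremum norm. The supremum in question is at
most
\[
\max_j|(\hat P-P)\varphi_j|+(\epsilon+\|f_n-f\|_\infty)(\hat P1+P1)
\pto2\epsilon\,P1,
\]
and $\epsilon$ is arbitrary. The other three cases are proved in the same way.
\end{proof}

\section{Proofs for Application to Logistic Regression}

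\begin{proof}[Proof of Proposition~\ref{prop:logit}]
First let $c>0$. Let $W$ have the law $(\delta_0+cP)/Q1$, where $\delta_0$ is the
unit mass at the origin, and put $\nu=\delta_0+cQ/Q1$. Since
$\lambda_\theta(x)=e^{-\theta^Tx}$,
\[
\frac{c\,M(\theta)}{Q1}=-\log\int e^{\theta^T(\E W-x)}\,\nu(dx).
\]
The measure $\nu$ is at least $\epsilon$ times the law of $W$, for some
$\epsilon>0$. For $v\ne0$, the variable $v^TW$ is nonconstant, because it has an
atom at zero and $\E[XX^T]\succ0$. The matrix $cH_\theta/Q1$ is the covariance
of an exponential tilt of $\nu$, so it is positive definite. The integral is at
least $\epsilon\,\E[\theta^T(\E W-W)]_+\ge\epsilon'\|\theta\|$, with
$\epsilon'>0$ by compactness of the unit sphere. Thus $M$ is strictly concave
and tends to $-\infty$ as $\|\theta\|\to\infty$, so it has a unique maximizer.

Now let $c=0$. Step~4 gives $\theta_0=\theta_*$ and $H_*=A$. Define $\hat C$ by
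replacing $(\hat Q1)\psi(c_n,\hat s)$ in \eqref{Mhat} with
$\hat Q\psi(c_n,\lambda)$. Jensen's inequality gives $\hat M\le\hat C$ on
$\R^d$. Up to a constant, $nq\hat C$ is the logistic log-likelihood of the
retained data with log odds $-\tau_n-\log\alpha-\theta^Tx$, so it is concave. As
in Step~1, $\hat C\pto M$ locally uniformly. Hence, with probability tending to
one,
\[
\max_{\|\theta-\theta_*\|=1}\hat C(\theta)<\hat M(\theta_*)\le\hat C(\theta_*).
\]
On this event, concavity gives $\hat M\le\hat C<\hat M(\theta_*)$ outside the
unit ball about $\theta_*$. Maximizing over $\R^d$ is then the same as
maximizing over that ball.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Here $q\sim n^{-1/4}$ and $a_n\sim n^{3/8}\to\infty$. The covariate is bounded
with $\E X^2>0$, and $h_n$ converges with all derivatives. The success
probabilities are smooth in $\theta$ and lie in $(0,1)$, so the model is
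differentiable in quadratic mean. In (a) and (b) we have $b^2\le mA<A$, and in
(c) we have $b=0$. As $c\le1$, it follows that $V>0$. So all hypotheses of
\cite[Theorem~1]{chen} hold.

In (a) and (b), both
\[
\lambda_*(x)=e^{-x/2}\qquad\text{and}\qquad
\frac{\dot\lambda_*(x)}{w(x)}=-\frac{x}{e^{x/2}+c}
\]
are strictly decreasing on $[0,1]$. For the second function, this is because
$e^{x/2}(1-x/2)+c>0$. Two strictly decreasing functions of a nonconstant random
variable have positive covariance, so $\beta>0$. Part (a) now follows from
Theorem~\ref{thm:range}(iii). In (b), $a_n\kappa_n\sim n^{1/8}/2\to\infty$, and
Theorem~\ref{thm:main}(ii) gives $a_n(\hat\theta-\theta_*)\pto-\infty$.

In (c), $\lambda_{n,*}\equiv1$, so $\beta_n=0$ for every $n$. The limit
criterion is $M(\theta)=-2\log(1+\theta^{-1}\sinh\theta)$, which has a regular
maximizer at $0$ with $H_*=1/3$. Also $f_*(x)=-x$ and $g_*(x)=-x/2$, so
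$\Sigma_*=\E X^2/2=1/6$. By \eqref{lin} and \eqref{atstar}, the limit law is
centered normal with variance $\Sigma_*/H_*^2=3/2$, whereas $V=A=1/3$.
\end{proof}

\end{document}
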